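# WHERE TO PUT THE TEST POINTS OF PARTIAL CROSS-VALIDATION IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

Partial cross-validation (PCV) selects a bandwidth from a fraction $1/k$ of the leave-one-out residuals. Its excess error is known when the test points are evenly spread. This paper asks which test points are best, in one-dimensional kernel regression with a smooth fixed design, a smooth mean and iid errors. For $k=o(n^{1/5})$, we find the limit law of the excess error for every asymptotically equidistributed test set fixed in advance. With the Gaussian kernel and a constant weight function, spreading the test points multiplies the excess error of full cross-validation by $1+0.70(k-1)$, whereas grouping them in long runs multiplies it by about $1+0.27(k-1)$. In this range of $k$, no test set fixed in advance improves on runs in the worst case over the mean function, even if it is designed with knowledge of the asymptotically optimal bandwidth. For other smooth second-order kernels, still with constant weight, the better of these two arrangements is minimax. The loss disappears if the test set may depend on the responses: for any small $\delta>0$, about $n^{3/5+\delta}$ points, drawn after one sort of the data and without running the smoother, match full cross-validation up to second order.

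*Key words and phrases.* Nonparametric regression, bandwidth selection, partial cross-validation, optimal design, randomized GCV, stratified sampling.

**1. Introduction.** Suppose that a curve $m$ is observed through

$$y_i=m(x_i)+\varepsilon_i,\qquad x_i=F^{-1}\big((i-\tfrac12)/n\big),\qquad i=1,\dots,n, \tag{1.1}$$

where $F$ has a known density $f$ on $[0,1]$ and the errors are iid with mean zero and variance $\sigma^2$. We estimate $m$ by

$$\hat m_h(x)=\frac1{nhf(x)}\sum_{l=1}^nK\Big(\frac{x-x_l}h\Big)y_l, \tag{1.2}$$

write $A_h$ for the hat matrix, and measure the error by

$$\Delta(h)=n^{-1}\sum_i u(x_i)[\hat m_h(x_i)-m(x_i)]^2 .$$

The weight $u$ vanishes outside a closed interval $X\subset(0,1)$. Let $\hat h_0$ minimize $\Delta$, and let $h_0$ minimize $M=E\Delta$. The normalized *excess error* of a selector $\hat h$ is

$$\mathcal E(\hat h)=n[\Delta(\hat h)-\Delta(\hat h_0)].$$

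Let $r_i(h)=(y_i-\hat m_h(x_i))/(1-[A_h]_{ii})$ be the leave-one-out residuals. For smoothers less explicit than (1.2), each of them may cost a refit, and one often computes only some of them. Given a *test set* $S\subset I=\{i:x_i\in X\}$, put $k=|I|/|S|$ and let $\hat h_S$ minimize

$$\mathrm{PCV}_S(h)=\frac kn\sum_{i\in S}u(x_i)\,r_i(h)^2 . \tag{1.3}$$

The choice $S=I$ gives the full cross-validation selector $\hat h_{\rm CV}$.

Härdle, Hall and Marron (1988) found the limit law of $\mathcal E(\hat h_{\rm CV})$. For the Gaussian kernel and $u=1$ on $X$, which we use for all the numbers in this section, the limit is $\sigma^2\chi_1^2$. Girard (1998) computed the cost of two shortcuts. His formulas multiply this limit by $1+0.6/n_{\rm R}$ for randomized GCV with $n_{\rm R}$ simulated vectors, and by $1+0.7(k-1)$ for PCV with evenly spread test points. He also noted that it is immaterial where the test points lie within each short stretch of the design.

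The purpose of this paper is to optimize over $S$. Even spreading looks like the obvious choice, since it makes (1.3) the most faithful quadrature of the full criterion. We shall see that it is better to test *long runs of consecutive points* and to leave long gaps untested. The factor then falls to $1+0.2706(k-1)$, so that for large $k$ the same accuracy is reached with 39% of the tests.

Section 2 derives this from a limit law for general test sets. Section 3 shows that runs are minimax among all test sets fixed in advance, and determines the minimax arrangement for other kernels. Both sections assume $k=o(n^{1/5})$, that is, $|S|\gg n^{4/5}$. Section 4 shows that the remaining loss comes from fixing $S$ in advance. A sample stratified on both $x_i$ and $y_i$ has factor $1$ with only $n^{3/5+\delta}$ tests.

The closest earlier result is Theorem 4.1 of Girard (1998), which we recover as a special case. We know of no earlier lower bound over test sets. Magnusson, Andersen, Jonasson and Vehtari (2020) improve subsampled leave-one-out scores by means of surrogates computed from each fitted model. Joseph and Vakayil (2022) choose hold-out sets that represent the joint distribution of covariates and responses. These papers concern the estimation of a score and do not derive the excess error of a selector. Block deletion [Chu and Marron (1991)] and partitioned or bagged cross-validation [Marron (1987), Hall and Robinson (2009)] change the fits that are validated. In (1.3), even when $S$ consists of runs, every fit omits one observation only.

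**2. The limit law for a general test set.** We assume the following throughout.

1. The errors are iid with mean $0$, variance $\sigma^2>0$ and finite moments of all orders.
2. $K$ is even, $\int K=1$, $\int z^2K\ne0$, $K''$ is absolutely continuous, and $|K^{(p)}(z)|\le Ce^{-c|z|}$ almost everywhere for $p\le3$ and some $c>0$.
3. $m$ and $f$ belong to $C^3[0,1]$, and $f>0$.
4. $u$ is nonnegative and Lipschitz on $X$, and $\int u\,((mf)'')^2>0$.

All minimizations are over $H_n=[n^{-1+\eta},n^{-\eta}]$, where $0<\eta<1/5$. Put

$$\theta=\frac{(mf)''}{2f}\int z^2K,\qquad J(z)=K(z)+zK'(z).$$

The constants of Girard (1998) are

$$C_1=\sigma^2\!\int\! K^2\!\int\! u,\qquad C_2=4\!\int\!\theta^2fu,\qquad C_0=(C_1/C_2)^{1/5},\qquad C_3=5C_1/C_0^3,$$

$$B^2=16C_0^2\sigma^2\int\theta^2fu^2,\qquad V_2=\frac{8\sigma^4}{C_0^3}\int J^2\int u^2 .$$

One has $h_0\sim\bar h:=C_0n^{-1/5}$, and $2C_3\,\mathcal E(\hat h_{\rm CV})$ tends in law to $(B^2+V_2)\chi^2_1$. We need one new constant and two functions, all depending on $K$ alone:

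$$\tau=\frac{\int(J-K*J)^2}{\int J^2}>0,$$

$$w_1=(K*K-2K)(J*J)+(J-K*J)^2,$$

$$w_2=4(K*K-2K)+4(J-K*J)+J*J .$$

Parseval's identity and $\int J=0$ give

$$\int w_1=(2\tau-1)\int J^2,\qquad \int w_2=-4. \tag{2.1}$$

A test set enters the limit law in two ways. With $v_i=k1_{\{i\in S\}}$, its *discrepancy* is

$$D_n=\max_j\Big|n^{-1}\sum_{i\in I,\ i\le j}(v_i-1)\Big|,$$

and we call $S$ equidistributed if $D_n\to0$. To describe $S$ on the scale of the bandwidth, let $T$ be the set of $x\in X$ whose nearest design point in $X$ is tested. Let $\varphi_1$ and $\varphi_2$ be $u$ and $u\theta\sqrt f$, normalized in $L^2$, and put

$$\gamma_j(z)=\frac k2\int_{\mathbb R}\big|(\varphi_j^21_T)(x+\bar hz)-(\varphi_j^21_T)(x)\big|\,dx . \tag{2.2}$$

These functions are even and bounded uniformly in $n$. Roughly, $\gamma_j(z)$ is the chance that a step of $z$ bandwidths from a test point lands on an untested point. Finally, set

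$$\Sigma_n=B^2+V_2+(k-1)\tau V_2-k\int\Big[\frac{V_2}{2\int J^2}\,w_1\gamma_1+\frac{B^2}4\,w_2\gamma_2\Big]dz \tag{2.3}$$

and $\zeta_n=-n^{7/10}E\,\mathrm{PCV}_S'(h_0)$.

THEOREM 2.1. *Let $S$ be nonrandom, with $k=o(n^{1/5})$ and $D_n\to0$. Then $\Sigma_n=O(k)$ and $\zeta_n=O(n^{1/10}D_n)+o(1)$. Along any subsequence on which $\Sigma_n/k\to\Sigma$ and $\zeta_n/\sqrt k\to\zeta\in\mathbb R$,*

$$\frac{C_3n^{3/10}}{\sqrt k}(\hat h_S-\hat h_0)\to N(\zeta,\Sigma),\qquad \frac{2C_3}k\,\mathcal E(\hat h_S)\to N(\zeta,\Sigma)^2$$

*in distribution. Along any subsequence on which $|\zeta_n|/\sqrt k\to\infty$, we have $\mathcal E(\hat h_S)/k\to\infty$ in probability.*

The two extreme arrangements have explicit laws.

COROLLARY 2.1. *Let $S$ be nonrandom and $k=o(n^{1/5})$.*

(a) *(Spread points.) If $D_n=o(n^{-1/5})$, then $2C_3\,\mathcal E(\hat h_S)/\Sigma^{\rm spr}\to\chi_1^2$, where*

$$\Sigma^{\rm spr}=B^2+V_2+(k-1)(B^2+\tfrac12V_2).$$

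(b) *(Long runs.) If $S$ is a union of $R=o(n^{1/5}/k)$ runs of consecutive indices and $D_n=o(k^{1/2}n^{-1/10})$, then $2C_3\,\mathcal E(\hat h_S)/\Sigma^{\rm run}\to\chi_1^2$, where*

$$\Sigma^{\rm run}=B^2+V_2+(k-1)\tau V_2 .$$

Part (a) is Girard's law, extended to growing $k$. By conditioning on $S$, it also covers simple random samples, for which $D_n=O_P((k/n)^{1/2})$. Part (b) applies to $R$ equal, equally spaced runs whenever

$$(n^{1/5}/k)^{1/2}\ll R\ll n^{1/5}/k, \tag{2.4}$$

since then $D_n=O(1/R)$. This choice requires no knowledge of $m$ or $\sigma$.

REMARK 2.1. Runs leave $B^2$ uninflated because of a cancellation. The term $B^2$ comes from products of errors with the smoothing bias. An error $\varepsilon_i$ enters $r_i$ with coefficient $1$, and it enters the neighboring residuals with coefficients that sum to about $-1$. The bias is locally constant, so these contributions cancel when all the neighbors are tested. With spread test points, a tested error keeps the net coefficient $k-1$ and an untested one keeps $-1$.

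REMARK 2.2. For the Gaussian kernel,

$$\tau=1-2(2/3)^{5/2}+2^{-5/2}=0.4510\ldots<\tfrac12,$$

so for $k>1$ runs beat spreading for *every* $m$, $f$ and $u$. If $u=1$ on $X$, then $B^2/(2C_3)=0.4\sigma^2$ and $V_2/(2C_3)=0.6\sigma^2$, which gives the numbers in the Introduction.

REMARK 2.3. For randomized GCV, Girard's Theorem 3.1 gives the variance $B^2+V_2+V_2/n_{\rm R}$. Runs have the same variance when $(k-1)\tau=1/n_{\rm R}$, a relation free of $m$, $f$ and $u$. Girard found one simulated vector more accurate than testing a third of the points, and two more accurate than testing half. With runs and the Gaussian value of $\tau$, both comparisons are reversed. Randomized GCV remains far cheaper whenever each test requires a refit.

**3. Optimal test sets.** Formula (2.3) leaves room for many other arrangements, such as stripes about one bandwidth wide or patterns with several scales. The next theorem bounds what they can achieve. Put

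$$\tau^*=\min\Big\{\tau,\ \frac12+\frac{\int K^2}{2\int J^2}\Big\},\qquad \Sigma^*=B^2+V_2+(k-1)\tau^*V_2 .$$

THEOREM 3.1. *Suppose that $u>0$ on $X$. For every sequence of nonrandom test sets with $k=o(n^{1/5})$ and every $x>0$,*

$$\sup_m\ \limsup_{n\to\infty}\ P\big(2C_3\,\mathcal E(\hat h_S)>x\,\Sigma^*\big)\ \ge\ P(\chi_1^2>x), \tag{3.1}$$

*where $m$ ranges over the functions allowed by assumptions 3 and 4. The probability on the left converges to the right-hand side, for every $m$, in each of the following cases:*

(a) *$\tau^*=\tau$ and $S$ is as in Corollary 2.1(b);*

(b) *$\tau^*<\tau$, $u$ is constant on $X$ and $S$ is as in Corollary 2.1(a).*

For constant $u$, the scale $\Sigma^*/(2C_3)$ does not depend on $m$, and the theorem solves the minimax problem for every kernel satisfying assumption 2. Runs are minimax exactly when

$$2\int(J-K*J)^2\le\int J^2+\int K^2,$$

and spreading is minimax otherwise.

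The proof uses the fact that a fixed pattern cannot be tuned to all values of $C_0$ at once. One might still hope to gain from stripes when $C_0$ is known. For the Gaussian kernel this hope fails too. Call $m$ *homogeneous* if $\theta^2f$ is constant on $X$. This means that the asymptotically best local bandwidth is the same at every point. For a uniform design, these are the functions that are parabolas on $X$. There is a homogeneous $m$ for every $C_0>0$.

THEOREM 3.2. *Let $K$ be the standard normal density and let $m$ be homogeneous. For every sequence of nonrandom test sets with $k=o(n^{1/5})$ and $D_n\to0$, and every $x>0$,*

$$\liminf_{n\to\infty}P\big(2C_3\,\mathcal E(\hat h_S)>x\,\Sigma^{\rm run}\big)\ge P(\chi^2_1>x).$$

*The probability can converge to this bound only if $\gamma_1(z)\to0$ for every $z$. Moreover, for this kernel and under the conditions of Theorem 3.1, the supremum in (3.1) may be restricted to functions $m$ with any prescribed value of $C_0$.*

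Thus an optimal test set must be almost unchanged by shifts of a few bandwidths, as long runs are.

REMARK 3.1. For homogeneous $m$, the integral in (2.3) is a positive multiple of $\int w\gamma_1$ for a single function $w$. For the Gaussian kernel, $w$ is negative near the origin and positive in the tails, so test points attract at short range and repel at long range. Competing interactions of this kind can favor stripes; see Goldman and Runa (2019). We exclude stripes by using the triangle inequality for $\gamma_1$, a familiar property of variograms of sets [Matheron (1993)].

REMARK 3.2. These results are asymptotic, and the range (2.4) is narrow for moderate $n$. The lower bounds concern the equally weighted criterion (1.3). They do not say that runs are best at each nonhomogeneous $m$.

**4. Comparison with test sets drawn from the data.** We now let $S$ depend on the responses, but not on $K$ or on any fit. Put $q=\lceil n^{1/5}\rceil$ and

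$$\tilde y_i=\frac{y_i-\min_l y_l}{1+\max_l y_l-\min_l y_l}.$$

Placing $q$ Hilbert curves end to end gives a map $\mathcal H$ of $[0,q]$ onto $[0,q]\times[0,1]$ such that

$$|\mathcal H(s)-\mathcal H(s')|^2\le C|s-s'|\qquad\text{for }|s-s'|\le1 . \tag{4.1}$$

Given an integer $k$, sort the points $(qx_i,\tilde y_i)$, $i\in I$, in the order in which $\mathcal H$ first visits them. Cut the list into groups of $k$. In each group, independently, choose one of the $k$ positions uniformly and test the observation found there. If the last group is incomplete, its chosen position may be vacant. Define $\hat h_S$ by (1.3).

THEOREM 4.1. *Let $0<\delta<2/5$ and $k\le n^{2/5-\delta}$. For the test set just described,*

$$n^{3/10}(\hat h_S-\hat h_{\rm CV})\to0,\qquad \mathcal E(\hat h_S)-\mathcal E(\hat h_{\rm CV})\to0$$

*in probability. In particular, $2C_3\,\mathcal E(\hat h_S)\to(B^2+V_2)\chi_1^2$.*

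REMARK 4.1. By Theorem 3.1, when $u>0$ on $X$, a test set fixed in advance loses a constant factor in the worst case even if it contains 99% of the points. The stratified set loses nothing with a fraction $n^{-2/5+\delta}$. Looking at the responses causes no selection bias, since, given the data, every point is tested with probability $1/k$.

REMARK 4.2. Stratification along a Hilbert curve is an established Monte Carlo device [He and Owen (2016), Gerber, Chopin and Whiteley (2019)]. What we add is the stretching of the design axis by $n^{1/5}$ and the second-order equivalence that results. We do not claim that the exponent $3/5$ is the smallest possible.

## APPENDIX

We put $t=\log h$ and $t_0=\log h_0$, and denote differentiation in $t$ by a dot or by $\partial$. The indices $i,j$ run over $I$, the index $l$ over $1,\dots,n$, and $p$ over $0,1,2$. The constants $C,c>0$ may change from line to line. Write $u_i=u(x_i)$ and

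$$\nu=\frac1{nh},\qquad \nu_i=\frac\nu{f(x_i)},\qquad \lambda=\nu+h^4,\qquad z_{il}=\frac{x_i-x_l}h,\qquad d_{il}=e^{-c|z_{il}|}.$$

The matrix $(\nu d_{il})$ has bounded row and column sums. Let $\bar M=C_1\nu+C_2h^4/4$. Its second derivative in $t$ at $\bar h$ is $\Lambda=C_0^2C_3n^{-4/5}$.

The leave-one-out error and the ordinary error are

$$e_i=\varepsilon_i-r_i=\sum_{l\neq i}a_{il}\varepsilon_l+b_i,\qquad e_i^\circ=\hat m_h(x_i)-m(x_i)=e_i+[A_h]_{ii}r_i,$$

where $a_{il}=[A_h]_{il}/(1-[A_h]_{ii})$ and $b_i=Ee_i$. An average over the design differs from the corresponding integral against $f$ by at most $n^{-1}$ times the total variation of the integrand. This fact and Taylor's formula give, uniformly on $H_n$,

$$\partial^pa_{il}=\partial^p[\nu_iK(z_{il})]+O(\nu^2d_{il}),\qquad \partial^pb_i=2^ph^2\theta(x_i)+O(h^3+\nu), \tag{A.1}$$

$$\partial^pEe_i^2=\partial^p\Big[\sigma^2\nu_i\int K^2+h^4\theta(x_i)^2\Big]+O((h+\nu)\lambda). \tag{A.2}$$

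The same estimates hold for $e_i^\circ$. Note that $\partial[\nu_iK(z_{il})]=-\nu_iJ(z_{il})$. Minimizing (1.3) is the same as minimizing

$$G=n^{-1}\sum_iv_iu_i(r_i^2-\varepsilon_i^2)=n^{-1}\sum_iv_iu_i(e_i^2-2\varepsilon_ie_i).$$

LEMMA 1. *For nonrandom $S$, uniformly on $H_n$,*

$$\operatorname{var}\partial^pG\le Ck\lambda/n,\qquad \operatorname{var}\partial^p\Delta\le C\lambda/n .$$

PROOF. Each derivative of $G$ is a finite sum of terms

$$n^{-1}(P\varepsilon+b)^TD(P'\varepsilon+b'),\qquad D=\operatorname{diag}(v_iu_i).$$

By (A.1), $P$ and $P'$ have bounded absolute row and column sums, hence bounded operator norms. The rows of $P'$ have squared length $O(\nu)$, and the entries of $b,b'$ are $O(\lambda^{1/2})$. The variance of such a term is at most

$$Cn^{-2}\big(\|P^TDP'\|_F^2+\|P^TDb'\|^2+\|P'^TDb\|^2\big)\le Cn^{-2}\lambda\sum v_i^2\le Ck\lambda/n .$$

For $\Delta$, use $e_i^\circ$ and $v_i=1$. □

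The next lemma is a version of the linearization of Härdle, Hall and Marron (1988). Let $\hat t_0=\log\hat h_0$.

LEMMA 2. *Let $\hat t=\log\hat h$ minimize a $C^2$ criterion $\mu+W$, where $\mu$ is nonrandom and $\partial^p\mu=\partial^p\bar M+o(\lambda)$ uniformly on $H_n$. Suppose that, for some $s_n\ge n^{-9/10}$,*

$$\int_{\log H_n}E(W^2+\dot W^2)\,\lambda^{-2}dt\to0,\qquad \sup_{|t-t_0|\le1}E\ddot W^2\le Cs_n^2 . \tag{A.3}$$

*Then $\hat t-t_0\to0$ in probability, and*

$$\Lambda(\hat t-\hat t_0)=-(\dot\mu+\dot W)(t_0)\,(1+o_P(1))+\dot\Delta(t_0)+o_P(s_n), \tag{A.4}$$

$$\mathcal E(\hat h)=\tfrac12n\Lambda(\hat t-\hat t_0)^2(1+o_P(1))+o_P(1). \tag{A.5}$$

PROOF. Since $|\dot\lambda|\le4\lambda$, Sobolev's inequality gives

$$\sup(W/\lambda)^2\le C\int(W^2+\dot W^2)\lambda^{-2}dt=o_P(1).$$

The criterion is therefore $\bar M(1+o_P(1))$ uniformly. Hence $\hat t-t_0\to0$, and $\hat t$ is a stationary point with probability tending to one.

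Apply the Cauchy–Schwarz inequality to $\int_{t'}^{t''}\ddot W$. Uniformly for $t',t''$ in any shrinking neighborhood of $t_0$, we get

$$(\dot\mu+\dot W)(t'')-(\dot\mu+\dot W)(t')=\Lambda(t''-t')(1+o(1))+o_P(s_n). \tag{A.6}$$

By Lemma 1 and $\int\lambda^{-1}dt\le Cn^{4/5}$, all of this applies to $\Delta$ with $s_n=n^{-9/10}$. Also $\dot\Delta(t_0)=O_P(n^{-9/10})$, because $\dot M(t_0)=0$. Using (A.6) for both criteria, between $t_0$ and the respective minimizer, gives (A.4).

Integrating (A.6) for $\Delta$ from $\hat t_0$ to $\hat t$ gives (A.5) with remainder $o_P(n^{1/10}|\hat t-\hat t_0|)$. This remainder is $o_P(1+n\Lambda(\hat t-\hat t_0)^2)$, as required. □

Let $g=k1_T-1_X$ and $\omega_h=h^{-1}\omega(\cdot/h)$. Inner products and norms of functions are those of $L^2(\mathbb R)$.

LEMMA 3. *Assume the conditions of Theorem 2.1. Let $h=\bar h$, let $(\varphi,\gamma)$ be either of the pairs $(\varphi_j,\gamma_j)$, and suppose that $|\omega|+|\omega'|\le Ce^{-c|z|}$. Then*

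$$\|\varphi g\|^2=k-1+o(k),\qquad \langle\varphi g,\varphi\rangle\to0,\qquad\langle\varphi g,\omega_h*\varphi\rangle\to0,$$

$$\langle\varphi g,\omega_h*(\varphi g)\rangle=(k-1)\int\omega-k\int\omega\gamma+o(k). \tag{A.7}$$

*If $D_n=o(n^{-1/5})$, the left-hand side of (A.7) tends to zero.*

PROOF. The primitive of $fg$ is $O(D_n+k/n)$. Integration by parts gives $\int\varphi^2g\to0$, that is, $k\int_T\varphi^2\to1$. Hence

$$\|\varphi g\|^2=(k-2)\,k\int_T\varphi^2+1=k-1+o(k).$$

Let $\nabla$ denote the increment over a step $hz$. We have $\|\nabla\varphi\|^2\le Ch|z|$, so $\|\omega_h*\varphi-\varphi\int\omega\|\le Ch^{1/2}$. The third assertion follows because $kh\to0$.

The left-hand side of (A.7) equals

$$\int\omega(z)\big[\|\varphi g\|^2-\tfrac12\|\nabla(\varphi g)\|^2\big]dz .$$

Replacing $\nabla(\varphi g)$ by $k\nabla(\varphi1_T)$ changes the squared norm by $O((kh|z|)^{1/2}+h|z|)$. The functions $[\nabla(\varphi1_T)]^2$ and $|\nabla(\varphi^21_T)|$ agree unless $x$ and $x+hz$ both lie in $T$. In that case both are $O(h|z|)$, and $T$ has measure $O(1/k)$. Thus

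$$\tfrac12k^2\|\nabla(\varphi1_T)\|^2=k\gamma(z)+O(kh|z|),$$

which proves (A.7).

Finally, integration by parts gives $\sup|\omega_h*(\varphi g)|\le C(D_n+k/n)/h$, while $\int|\varphi g|\le C$. This proves the last assertion. □

LEMMA 4. *Assume the conditions of Theorem 2.1 and put $s_n=k^{1/2}n^{-9/10}$. At $t=t_0$,*

$$\dot G-\dot\Delta=E\dot G+Z+o_P(s_n),$$

*where $EZ=0$ and $\operatorname{var}Z=C_0^2n^{-9/5}(\Sigma_n+o(k))$. Moreover, $Z/s_n$ is asymptotically normal along any subsequence on which its variance converges.*

PROOF. Here $\nu\asymp h^4\asymp n^{-4/5}$. The difference $e_i^\circ-e_i$ and its derivative are $O(\nu)$ in $L^2$. Up to a term that is $O(\nu^{3/2})$ in $L^1$, we therefore have $\dot G-\dot\Delta=Y+Y_0$, where

$$Y=\frac2n\sum(v_i-1)u_i\,r_i\dot r_i,\qquad Y_0=\frac2n\sum u_i\,\varepsilon_i\dot r_i .$$

Since $EY_0=0$ and $E\dot\Delta=0$, we may take $Z=Y-EY+Y_0$.

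*The variance.* Put $\beta_i=h^2\theta(x_i)$. By (A.1), the means of $r_i$ and $\dot r_i$ are $-\beta_i$ and $-2\beta_i$, up to $o(\nu^{1/2})$. Up to errors $O(\nu)\delta_{ij}+o(\nu)d_{ij}$,

$$\begin{aligned}
\sigma^{-2}\operatorname{cov}(r_i,r_j)&=\delta_{ij}+\nu_i(K*K-2K)(z_{ij}),\\
\sigma^{-2}\operatorname{cov}(r_i,\dot r_j)&=\nu_i(J-K*J)(z_{ij}),\\
\sigma^{-2}\operatorname{cov}(\dot r_i,\dot r_j)&=\nu_i(J*J)(z_{ij}).
\end{aligned}$$

Expand $\operatorname{cov}(r_i\dot r_i,r_j\dot r_j)$ in cumulants. Since $\dot r_i$ does not involve $\varepsilon_i$, the product of the coefficients of $\varepsilon_l$ in $r_i$ and $\dot r_i$ is $O(\nu^2d_{il})$ for every $l$. The third and fourth cumulants of the errors thus contribute $O(\nu^{5/2}d_{ij})$. The remaining terms give

$$\begin{aligned}
\operatorname{cov}(r_i\dot r_i,r_j\dot r_j)={}&\sigma^4\nu_i\Big[\delta_{ij}\int J^2+\nu_iw_1(z_{ij})\Big]\\
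&+\sigma^2\beta_i^2\big[4\delta_{ij}+\nu_iw_2(z_{ij})\big]+o(\nu\delta_{ij}+\nu^2d_{ij}).
\end{aligned} \tag{A.8}$$

Because $\sum(v_i-1)^2\le kn$, the remainder contributes $o(s_n^2)$ to $\operatorname{var}Y$. The same bound covers the errors made in replacing sums by integrals, in moving Lipschitz factors from $x_i$ to $x_j$, and in replacing $h_0$ by $\bar h$. Consequently,

$$\begin{aligned}
\frac{n^{9/5}}{C_0^2}\operatorname{var}Y={}&\frac{V_2}{2\int J^2}\Big[\|\varphi_1g\|^2\!\int\! J^2+\langle\varphi_1g,(w_1)_{\bar h}*(\varphi_1g)\rangle\Big]\\
&+\frac{B^2}4\Big[4\|\varphi_2g\|^2+\langle\varphi_2g,(w_2)_{\bar h}*(\varphi_2g)\rangle\Big]+o(k).
\end{aligned}$$

By Lemma 3 and (2.1), this equals $\Sigma_n-B^2-V_2+o(k)$.

Formula (A.8) also holds for $\operatorname{cov}(\varepsilon_i\dot r_i,\varepsilon_j\dot r_j)$, with $(w_1,w_2)$ replaced by $(J^2,0)$. Hence the normalized variance of $Y_0$ tends to $B^2+V_2$. It holds for $\operatorname{cov}(r_i\dot r_i,\varepsilon_j\dot r_j)$ with $(w_1,w_2)$ replaced by

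$$\big(J(J-K*J)-K(J*J),\ 2J-4K\big).$$

Up to $o(k)$, the normalized covariance of $Y$ and $Y_0$ is then a linear combination of terms $\langle\varphi g,\varphi\rangle$ and $\langle\varphi g,\omega_{\bar h}*\varphi\rangle$. These tend to zero by Lemma 3, which proves the variance formula.

*Normality.* Write $Z=\varepsilon^TQ\varepsilon-\sigma^2\operatorname{tr}Q+\xi^T\varepsilon$, with $Q$ symmetric. By (A.1),

$$\|Q\|_{\rm op}\le Ck/n=o(s_n),\qquad |Q_{ll}|\le Ck\nu/n,\qquad|\xi_l|\le Ck\nu^{1/2}/n=o(s_n).$$

The diagonal terms have total variance $O(k\nu s_n^2)$ and may be dropped. What remains of $Z/s_n$ is a multilinear polynomial of degree two with bounded variance. Its maximal influence tends to zero, the influence of a variable being the sum of the squared coefficients of the monomials containing it.

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). For such polynomials in independent variables with bounded third moments, it states that replacing the variables by normal ones with the same means and variances changes the expectation of any function with bounded third derivative by $o(1)$. For normal errors, diagonalizing the quadratic form shows that each cumulant of order at least three is bounded by a constant times a positive power of $\|Q\|_{\rm op}/s_n$. All these cumulants tend to zero. □

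PROOF OF THEOREM 2.1. Boundedness of the $\gamma_j$ gives $\Sigma_n=O(k)$. By (A.2) and summation by parts,

$$\partial^pEG-\partial^pM=O((D_n+h+\nu)\lambda).$$

With $p=1$ and $t=t_0$, this gives the bound on $\zeta_n$. It also shows that $\mu=EG$ satisfies the condition of Lemma 2. By Lemma 1, (A.3) holds for $W=G-EG$ and $s_n=k^{1/2}n^{-9/10}$, the integral being $O(kn^{-1/5})$. Now insert Lemma 4 in (A.4) and (A.5), and use $\hat h_S-\hat h_0=\bar h(\hat t-\hat t_0)(1+o_P(1))$. □

PROOF OF COROLLARY 2.1. In both cases $\zeta_n=o(\sqrt k)$. In case (a), Lemma 3 gives $k\int w_j\gamma_j=(k-1)\int w_j+o(k)$, so $\Sigma_n=\Sigma^{\rm spr}+o(k)$ by (2.1). In case (b), the function $\varphi_j^21_T$ has total variation $O(R)$. Hence $\gamma_j(z)\le CkR\bar h|z|$ with $kR\bar h\to0$, and $\Sigma_n=\Sigma^{\rm run}+o(k)$. Apply Theorem 2.1 along subsequences. □

PROOF OF THEOREM 3.1. If $m$ is homogeneous, or if $u$ is constant on $X$, the definitions give

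$$B^2/V_2=\int K^2\Big/\Big(2\int J^2\Big). \tag{A.9}$$

Statements (a) and (b) thus follow from Corollary 2.1. We prove (3.1) in two cases.

*Case 1: $D_n\not\to0$.* Along a subsequence, $n^{-1}\sum v_i\delta_{x_i}$ converges weakly to a measure $\pi$ on $X$ that differs from $f\,dx$ but has the same mass. Take $m$ with $\theta>0$; every positive $C^1$ function $\theta$ arises from some $m$. By (A.2), Lemma 1 and the first step in the proof of Lemma 2, uniformly on $H_n$,

$$G=\Big[\nu\sigma^2\int K^2\int\frac uf\,d\pi+h^4\int\theta^2u\,d\pi\Big](1+o_P(1)).$$

So $n^{1/5}\hat h_S$ has a limit in probability, and this limit equals $C_0$ only if

$$\frac{\int\theta^2u\,d\pi}{\int(u/f)\,d\pi}=\frac{\int\theta^2uf\,dx}{\int u\,dx}.$$

If this held for every positive $C^1$ function $\theta$, then $u\,d\pi$ would be proportional to $uf\,dx$, which forces $\pi=f\,dx$. For some $m$ the limit therefore differs from $C_0$, and $n^{-1/5}\mathcal E(\hat h_S)$ tends to a positive constant. Since $\Sigma^*=o(n^{1/5})$, the probability in (3.1) tends to one along the subsequence. By rescaling $m$, we can give $C_0$ any prescribed value.

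*Case 2: $D_n\to0$.* For $0\le s\le L$, let $m_s$ be homogeneous with $C_0=e^s$. For $m_s$ we have $\gamma_1(z)=\gamma_2(z)=\gamma^0(e^sz)$, where $\gamma^0$ is the function belonging to $m_0$. Put

$$w=w_1+\tfrac14\Big(\int K^2\Big)w_2 .$$

By (A.9),

$$\Sigma_n=\Sigma^{\rm run}-\frac{kV_2}{2\int J^2}\int w(z)\gamma^0(e^sz)\,dz . \tag{A.10}$$

Let $\bar\gamma=L^{-1}\int_0^L\gamma^0(e^s)\,ds\ge0$. Translating $s$ by $\log|z|$ gives

$$\Big|L^{-1}\int_0^L\gamma^0(e^sz)\,ds-\bar\gamma\Big|\le \frac{C\,|\log|z||}{L}.$$

For any $\omega$ as in Lemma 3, the average over $s$ of $\int\omega(z)\gamma^0(e^sz)\,dz$ is therefore $\bar\gamma\int\omega+O(1/L)$, uniformly in $n$.

First take for $\omega$ the normal density. Its Fourier transform is positive, so the left-hand side of (A.7) is nonnegative. Hence

$$0\le\bar\gamma\le1-1/k+C/L+o(1).$$

Next take $\omega=w$, and note from (2.1) that

$$\tau-\frac{\int w}{2\int J^2}=\frac12+\frac{\int K^2}{2\int J^2}.$$

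The ratio $\Sigma^*/V_2$ does not depend on $s$ and is of exact order $k$. Whatever the sign of $\int w$, (A.10) now shows that the average of $\Sigma_n/\Sigma^*$ over $s$ is at least $1-C/L-o(1)$. These ratios are bounded, so Fatou's lemma gives a fixed $s$ for which

$$\limsup_n\Sigma_n/\Sigma^*\ge1-C/L .$$

Apply Theorem 2.1 to $m_s$ along a suitable subsequence. A shift of a centered normal variable can only increase the tail probabilities of its square. The left-hand side of (3.1) is thus at least $P((1-C/L)\chi_1^2>x)$. Let $L\to\infty$. □

LEMMA 5. *Let $K$ be the standard normal density. There is a $c>0$ such that*

$$\int w\gamma\le-c\int_0^{\sqrt6}\gamma$$

*for every bounded, continuous, even $\gamma\ge0$ satisfying $\gamma(z+z')\le\gamma(z)+\gamma(z')$.*

PROOF. Put $s=z^2/4$. We have $J=-K''$ and $K*K=e^{-s}\int K^2$. Differentiation gives

$$\bar w:=w\Big/\Big(\int K^2\Big)^2=\alpha\beta+\psi^2-\tfrac12,$$

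where

$$\begin{aligned}
\alpha&=\tfrac14+e^{-s}-2\sqrt2\,e^{-2s},\\
\beta&=1+(s^2-3s+\tfrac34)e^{-s},\\
\psi&=\tfrac12+(s-\tfrac12)e^{-s}-\sqrt2\,(4s-1)e^{-2s}.
\end{aligned}$$

We first construct a majorant of $\bar w$. To three decimals, the values are:

| $s$ | 0 | 0.05 | 0.125 | 0.25 | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|---|---|---|
| $\alpha$ | −1.578 | −1.358 | −1.070 | −0.687 | −0.184 | 0.235 | 0.332 | 0.334 |
| $\beta$ | 1.750 | 1.573 | 1.345 | 1.049 | 0.697 | 0.540 | 0.665 | 0.831 |
| $\psi$ | 1.414 | 1.096 | 0.720 | 0.305 | −0.020 | 0.110 | 0.371 | 0.522 |

Between the tabulated points we use the following facts.

- The function $\alpha$ increases up to $s=\log(4\sqrt2)>1.5$, where it attains its maximum $\frac14+\frac1{8\sqrt2}<0.339$.
- We have $\beta'=-(s^2-5s+\frac{15}4)e^{-s}$. On $[0,2]$, $\beta$ is positive, decreases up to $(5-\sqrt{10})/2\approx0.919$, and then increases.
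- We have $\psi'=e^{-s}[\sqrt2(8s-6)e^{-s}+\frac32-s]$. This is negative on $[0,\frac12]$ and positive on $[1,2]$.
- On $[\frac12,1]$, we have $0\le(s-\frac12)e^{-s}\le0.184$ and $0.520\le\sqrt2(4s-1)e^{-2s}\le0.632$. Hence $|\psi|\le0.164$ there.

On the seven successive intervals of the table, these facts bound $\bar w$ above by

$$-0.63,\quad-0.73,\quad-0.69,\quad-0.53,\quad-0.30,\quad-0.13,\quad0.06 .$$

For $s\ge2$, expand

$$\bar w=\rho(s)-\sqrt2\,(10s^2-12s+\tfrac52)e^{-3s}+2(4s-1)^2e^{-4s},$$

$$\rho(s)=\big(\tfrac14s^2+\tfrac14s+\tfrac{11}{16}\big)e^{-s}+\big(2s^2-4(1+\sqrt2)s+1-\sqrt2\big)e^{-2s}.$$

The last two terms of $\bar w$ sum to at most $(32e^{-2}-4\sqrt2)s^2e^{-3s}<0$, so $\bar w\le\rho$. The two polynomials in $\rho$ are at least $2.18$ and $-12.08$, respectively, so $\rho>0$ on $[2,\infty)$. Direct integration gives

$$\int_2^\infty\rho\,ds=3.9375\,e^{-2}-(5.778\ldots)\,e^{-4}<0.428 .$$

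Let $\tilde w$ take the values $-0.53$, $-0.30$, $-0.13$ and $0.06$ on the four successive $s$-intervals of length $\frac12$, and let $\tilde w=\rho$ for $s\ge2$. Then $\bar w\le\tilde w$ and

$$\int_0^\infty\tilde w\,z\,dz=2\int_0^\infty\tilde w\,ds<2(-0.45+0.428)<0 . \tag{A.11}$$

Now let $\Gamma(z)=\int_0^z\gamma$. Integrating $\gamma(z)\le\gamma(z')+\gamma(z-z')$ over $0<z'<z$ gives $z\gamma(z)\le2\Gamma(z)$. Hence $\Gamma(z)/z^2$ is nonincreasing. With $\kappa=\Gamma(\sqrt6)/3$, it follows that

$$\Gamma(z)\ge\kappa z^2/2\quad(0<z\le\sqrt6),\qquad\gamma(z)\le\kappa z\quad(z\ge\sqrt6). \tag{A.12}$$

The point $z=\sqrt6$ corresponds to $s=3/2$. To its left, $\tilde w$ is a combination, with negative coefficients, of indicators of intervals starting at $0$. To its right, $\tilde w\ge0$. So (A.12) gives

$$\int_0^\infty\bar w\gamma\,dz\le\int_0^\infty\tilde w\gamma\,dz\le\kappa\int_0^\infty\tilde w\,z\,dz,$$

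and (A.11) completes the proof. □

PROOF OF THEOREM 3.2. By (2.2) and the triangle inequality in $L^1$, the function $\gamma_1$ satisfies the conditions of Lemma 5. Formula (A.10) then gives

$$\Sigma_n\ge\Sigma^{\rm run}+ck\int_0^{\sqrt6}\gamma_1 .$$

The lower bound follows from Theorem 2.1 along subsequences, since a shift can only increase the tail probability. Convergence to the bound requires $\int_0^{\sqrt6}\gamma_1\to0$. By (A.12), this implies $\gamma_1(z)\to0$ for $z\ge\sqrt6$. For $0\le z<\sqrt6$, use $\gamma_1(z)\le\gamma_1(z+\sqrt6)+\gamma_1(\sqrt6)$.

For the last assertion, note that $\Sigma^*=\Sigma^{\rm run}$ because $\tau<\frac12$. If $D_n\to0$, apply the bound just proved to a homogeneous $m$ with the prescribed $C_0$. Otherwise, use Case 1 in the proof of Theorem 3.1. □

PROOF OF THEOREM 4.1. Let $G_1$ be the criterion $G$ for $S=I$, and put $W_1=G-G_1$. Fix $p$ and $h$, and let $\phi_i=\partial^p[u_i(e_i^2-2\varepsilon_ie_i)]$. We claim that, for all $i,j$,

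$$|\phi_i|\le\Xi\lambda^{1/2},\qquad|\phi_i-\phi_j|\le\Xi\lambda^{1/2}\big(|z_{ij}|+|\tilde y_i-\tilde y_j|+\nu^{1/2}\big), \tag{A.13}$$

where $\Xi$ is a function of the data with $E\Xi^2\le Cn^\delta$, uniformly in $h$.

By Whittle's (1960) inequality, each $L^a$ norm of a linear form in the errors is at most a constant times the Euclidean norm of its coefficients. Hence every such norm of $\partial^pe_i^\circ$ is $O(\lambda^{1/2})$, and every such norm of $\partial^p(e_i^\circ-e_j^\circ)$ is $O(\lambda^{1/2}|z_{ij}|+\nu)$. For the random part of this increment we use assumption 2. For its mean, the integral form of the bias has $x$-derivative $O(h^2)$, and the quadrature error is $O(\nu)$. Furthermore,

$$e_i=\frac{e_i^\circ-[A_h]_{ii}\varepsilon_i}{1-[A_h]_{ii}},\qquad|\varepsilon_i-\varepsilon_j|\le C\big(1+\max_l|\varepsilon_l|\big)|\tilde y_i-\tilde y_j|+C|x_i-x_j| .$$

A maximum of $O(n^2)$ variables with bounded moments of all orders has each moment $O(n^\kappa)$, for every $\kappa>0$. Applying this to the normalized variables above, and expanding the products in $\phi_i-\phi_j$, proves (A.13).

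Let $N$ be the number of groups, so that $N\asymp n/k$ and $cn^{3/5+\delta}\le N\le n$. For each group, let $\ell$ be the smaller of $1$ and its diameter in the plane. By (4.1), the sum of $\ell^2$ over the groups is at most $Cq$. By (A.13), the oscillation of $\phi$ within a group is at most

$$C\,\Xi\lambda^{1/2}\min\big\{1,\ (1+(qh)^{-1})\ell+\nu^{1/2}\big\}.$$

Given the data, $\partial^pW_1$ is a sum of independent centered terms, one for each group. A complete group contributes a variance of at most $(k/n)^2$ times its squared oscillation. An incomplete group contributes at most $(k/n)^2\Xi^2\lambda$. Since $N\nu\le1/h\le q+(qh^2)^{-1}$, we obtain

$$E(\partial^pW_1)^2\le Cn^\delta\lambda N^{-2}\min\{N,\ q+(qh^2)^{-1}\}. \tag{A.14}$$

For $|t-t_0|\le1$, this is $O(n^{-9/5-\delta})$. On the whole of $H_n$, use

$$\lambda^{-1}\le\min\{nh,Cn^{4/5}\},\qquad\min\{N,(qh^2)^{-1}\}\le(N/q)^{1/2}/h$$

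to get

$$\lambda^{-2}E(\partial^pW_1)^2\le Cn^\delta\big(nN^{-2}+nN^{-3/2}q^{-1/2}\big)\le Cn^{-\delta/2}.$$

The interval $\log H_n$ has length $O(\log n)$. Lemma 2 therefore applies to both $G$ and $G_1$, with $\mu=EG_1$ and $s_n=n^{-9/10}$. We have $\dot G_1(t_0)=O_P(s_n)$ and, by (A.14), $\dot W_1(t_0)=o_P(s_n)$. The two equivalences follow from (A.4) and (A.5). The limit law is Corollary 2.1 with $k=1$. □
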